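\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\Ck}{\mathcal{C}_{\kappa}}
\newcommand{\Cb}{\bar{\mathcal{C}}_{\kappa}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hO}{\hat\Omega}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A sparse, stably positive definite (inverse) covariance estimator can need linearly many rounds of entrywise--spectral splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Oh, Rajaratnam, and Won (2015) estimate a sparse inverse covariance matrix under a bound on its condition number by alternating a lasso-type subproblem with a projection that takes one spectral decomposition.
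We ask how far the number of decompositions can be reduced.
We consider all methods that start from the identity and use entrywise maps, products with the sample covariance matrix $S$, and spectral maps.
Only rounds of spectral maps are counted, so lasso subproblems are solved exactly at no charge.
The maps may depend on the data in any way, but may not refer to the labels of the variables.
For the quadratic, CONCORD, and D-trace losses, positive definite $S$, and any fixed bound $\kappa>1$, we prove that the worst-case number of rounds in dimension $p$ is $\Theta(p)$.
The lower bound holds even for a crude answer and for $S$ of bounded condition number: after $cp$ rounds, the Frobenius error exceeds two fifths of the norm of the off-diagonal part of the estimator, and the wrongly selected or omitted edges outnumber half of its edges.
The edges in these instances are weak.
We also obtain an error of constant size in operator norm.
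It persists for $cp$ rounds under the CONCORD and D-trace losses if $S$ may have condition number of order $p^2$, and for $cp^{1/7}$ rounds under all three losses with $S$ of bounded condition number.
The instances are explicit, and the constants $c$ are very small.
\end{abstract}

\section{Introduction}
We study the cost of computing an estimate of a $p\times p$ covariance or precision matrix that is both sparse and well conditioned.
Sparsity gives the estimate a graph, and good conditioning makes it safe to invert.
\citet*{won2013} obtain the second property by restricting the estimate to
$$
\Ck=\{\Omega:\ uI\preceq\Omega\preceq\kappa uI\ \text{for some}\ u>0\}.
$$
\citet*{oh2015} call such matrices stably positive definite, and they add an $\ell_1$ penalty to obtain the first property as well.
We fix $\kappa>1$ and work with the closed cone $\Cb=\Ck\cup\{0\}$. The problem is
\begin{align}\label{eqn:problem}
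\begin{array}{ll}
\text{minimize} & h(\Omega)=h_1(\Omega)+\mu\sum_{i<j}|\Omega_{ij}|\\
\text{subject to} & \Omega\in\Cb .
\end{array}
\end{align}
Let $S$ be the sample covariance matrix and $\Omega_D$ the diagonal part of $\Omega$. We treat three of the losses listed by \citet{oh2015}:
\begin{enumerate}
\item\label{itm:q} Quadratic loss: $h_1(\Omega)=\frac12\|\Omega-S\|_F^2$.
\item\label{itm:c} CONCORD loss \citep*{khare2015}: $h_1(\Omega)=-\log\det\Omega_D+\frac12\Tr(\Omega S\Omega)$, for $\Omega_D\succ0$.
\item\label{itm:d} D-trace loss \citep{zhang2014}: $h_1(\Omega)=\frac12\Tr(\Omega S\Omega)-\Tr(\Omega)$.
\end{enumerate}
We assume $S\succ0$, so that $h$ is strongly convex and \eqref{eqn:problem} has a unique solution $\hO$.
Every such $S$ is the sample covariance matrix of some $p+1$ observations.

The method of \citet{oh2015} is the Douglas--Rachford iteration
\begin{align}\label{eqn:DR}
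\begin{split}
\Omega^{(k+1/2)}&=\argmin_{\Omega}\ h(\Omega)+\tfrac12\|\Omega-\bar\Omega^{(k)}\|_F^2,\\
\bar\Omega^{(k+1)}&=\bar\Omega^{(k)}+\mathcal{P}\big(2\Omega^{(k+1/2)}-\bar\Omega^{(k)}\big)-\Omega^{(k+1/2)},
\end{split}
\end{align}
where $\mathcal{P}$ is the orthogonal projection onto $\Cb$.
Each projection calls for a spectral decomposition.
The computation of one projection has also been studied by \citet{tanaka2014} and \citet{wang2020}.
Scalability depends equally on how many projections are needed.
Without the constraint, none is needed. Without the penalty, one suffices in case \ref{itm:q}.
One might hope that better step sizes, momentum, continuation in $\kappa$, or learned thresholding rules would give a fair approximation of $\hO$ from a number of decompositions that grows slowly with $p$.

We show that none of these changes can achieve this in the worst case.
We define a class of methods that contains them all, and prove that the worst-case number of rounds of spectral decompositions in the class is of order exactly $p$.
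The order is the same whether one asks for $\hO$ itself, for an error of at most $40\%$ of its off-diagonal part, or for a graph with at most half as many mistakes as the empty graph makes.
The main restriction on the class is that its operations treat the variables symmetrically. It excludes, for example, random starting points and unfinished coordinate descent.

Lower bounds on iteration counts are usually proved in oracle models \citep{nesterov2004,woodworth2016,ouyang2021}.
There the adversary chooses a function or a linear constraint, and the method learns about it only through queries.
Those results do not apply to \eqref{eqn:problem}, where the penalty and the cone are fixed and $S$ is known in full, although we borrow their plan of confining the iterates to a slowly growing chain of subspaces.
The closest work to ours in technique concerns graph isomorphism.
Our index set is a ladder of parity gadgets, an idea due to \citet*{cai1992} and \citet{furer2001}.
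\citet*{lichter2019} proved that alternately generating a matrix algebra and separating its entries stabilizes after $\Theta(p)$ rounds in the worst case, and our upper bound follows directly from their theorem on chains of algebras.
Related refinements have been used to reduce semidefinite programs \citep{permenter2020} and to study which neural networks can solve them \citep{qian2026}.

Slow stabilization does not by itself make an estimator hard to approximate: the distinctions made in late rounds might have little or no effect on the solution.
Our contribution is a family of instances of \eqref{eqn:problem} in which they decide more than half of the edges.
In addition, the instances remain hard when arbitrarily many lasso subproblems are solved exactly between two decompositions, which is necessary to cover \eqref{eqn:DR}.

Section \ref{sec:class} defines the class of methods and proves the upper bound.
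Section \ref{sec:lower} states the lower bound and its consequences, and Section \ref{sec:conclusion} discusses what remains open.
The longer proofs are collected in Appendix 1.

\section{Splitting methods with $k$ spectral rounds}\label{sec:class}

Fix $S$. The following operations on real $p\times p$ matrices are \emph{free}: transposition, the product $X\mapsto SX$, and every entrywise map
$$
(X_1,\dotsc,X_l)\mapsto\big(\varphi((X_1)_{ij},\dotsc,(X_l)_{ij})\big)_{i,j},
$$
where $l\ge1$ and $\varphi:\mathbb{R}^l\to\mathbb{R}$ are arbitrary.
Let $\cl\mathcal{X}$ be the smallest set that contains $\mathcal{X}$ and is closed under the free operations. Define
$$
\cM_0=\cl\{I\},\qquad \cA_k=\text{the matrix algebra generated by }\cM_k,\qquad \cM_{k+1}=\cl\cA_k .
$$
A method \emph{uses at most $k$ spectral rounds} if its output lies in $\cM_k$.
Linear combinations are entrywise maps, so each $\cM_k$ is a linear subspace and is closed under limits.
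The functions $\varphi$, and thus all step sizes and thresholds, may be chosen with full knowledge of $S$ and even of $\hO$.

\begin{lemma}\label{lemma:class}
Let $X\in\cM_k$ be symmetric.
\begin{enumerate}
\item[(a)] Every matrix obtained by applying a real function to the eigenvalues of $X$ lies in $\cM_{k+1}$. So does $\mathcal{P}(X)$, for every $\kappa$.
\item[(b)] In cases \ref{itm:q}--\ref{itm:d}, for all $\mu,\rho\ge0$, the minimizer of $h(\Omega)+\frac{\rho}{2}\|\Omega\|_F^2-\Tr(X\Omega)$ over symmetric $\Omega$ lies in $\cM_k$.
\end{enumerate}
\end{lemma}
See Appendix 1 for the proof.

\begin{example}\label{ex:DR}
The space $\cM_0$ contains $I$, all spectral functions of $S$, and the penalized estimate without the constraint.
If \eqref{eqn:DR} starts from a symmetric matrix in $\cM_0$, then $\bar\Omega^{(k)}$ and $\Omega^{(k+1/2)}$ lie in $\cM_k$.
The same count applies to ADMM for this splitting, to the accelerated dual method of \citet{beck2014}, and to their variants with line searches, restarts, or changing values of $\mu$ and $\kappa$.
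Any number of decompositions and general matrix products may be performed in a single round, and thresholding the output is free.
\end{example}

\begin{theorem}\label{thm:upper}
In cases \ref{itm:q}--\ref{itm:d}, for all $S\succ0$, $\mu\ge0$, and $\kappa>1$, we have $\hO\in\cM_{2p}$.
\end{theorem}
\begin{proof}
The complex span of $\cA_k$ is an algebra closed under conjugate transposition, so it is semisimple.
A strictly increasing chain of semisimple subalgebras of $\mathbb{C}^{p\times p}$ has at most $2p$ members \citep[Theorem 5]{lichter2019}.
Hence $\cA_k=\cA_{k+1}$ for some $k\le2p-1$.
Since $\cA_k\subseteq\cM_{k+1}\subseteq\cA_{k+1}$, the space $\cM_{k+1}$ is an algebra closed under the free operations, and it equals all later $\cM_j$.
It therefore contains every iterate of \eqref{eqn:DR} started from $I$.
The matrix $I$ is interior to both $\Cb$ and the domain of $h$, so $\Omega^{(j+1/2)}\to\hO$ \citep{eckstein1992}.
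\end{proof}

\begin{remark}
Theorem \ref{thm:upper} does not provide a practical algorithm, because it does not say how to find the maps. It shows that no lower bound for this class can grow faster than $p$.
\end{remark}

\section{Lower bound for the number of spectral rounds}\label{sec:lower}

Write $E(X)=\{\{i,j\}:i\ne j,\ X_{ij}\ne0\}$ for the graph of a symmetric matrix $X$, $\triangle$ for symmetric difference, and $\|\cdot\|_2$ for the operator norm. Put
$$
\eta_\kappa=\min\Big\{\frac14,\ \frac{\kappa-1}{\kappa+3}\Big\}.
$$
The construction has three parameters: $\eta$ sets the strength of the edges, $s$ the conditioning of $S$, and $r$ the degree of the graph.

\begin{theorem}\label{thm:lower}
Fix $\kappa>1$, an integer $k\ge0$, and one of cases \ref{itm:q}--\ref{itm:d}.
Let $0<\eta\le\eta_\kappa$ and $0<s\le1$, with $s=1$ in case \ref{itm:q}, and let $r\ge2$ be a power of two. Suppose that
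\begin{align}\label{eqn:parameters}
2^{14}s\eta(k+1)^2\le r\qquad\text{and}\qquad p\ge2^{14}r^3(k+1).
\end{align}
Then there is a $p\times p$ matrix $S\succ0$ with $\cond(S)\le24\kappa^3/s$ for which the following holds with $\mu=5/(2^{10}r^2)$.
The solution $\hO$ has its eigenvalues in $[3/4,\kappa]$.
Its graph is nonempty, has degree at most $2^{11}r^3$, and has $|\hO_{ij}|\ge\eta/(2^9r^3)$ on every edge.
Every symmetric $X\in\cM_k$ satisfies
\begin{align}
|E(X)\,\triangle\,E(\hO)|&>\tfrac12|E(\hO)|,\label{eqn:graph}\\
\|X-\hO\|_F^2&\ge\frac{3}{4(r+2)}\,\|\hO-\hO_D\|_F^2,\label{eqn:frob}\\
\|X-\hO\|_2&\ge2\eta.\label{eqn:op}
\end{align}
\end{theorem}
The construction and its verification are in Appendix 1.
The first condition in \eqref{eqn:parameters} can be met through any one of the three parameters, with the other two held fixed.

\begin{example}[Bounded degree and well-conditioned data]\label{ex:weak}
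In any of the three cases, take $r=2$, $s=1$, and $\eta=\min\{\eta_\kappa,2^{-13}(k+1)^{-2}\}$.
The theorem applies whenever $p\ge2^{17}(k+1)$, and $\cond(S)\le24\kappa^3$.
The relative error in \eqref{eqn:frob} is at least $\sqrt3/4>2/5$.
\end{example}

\begin{example}[Bounded degree and strong edges]\label{ex:strong}
In cases \ref{itm:c} and \ref{itm:d}, take $r=2$, $\eta=\eta_\kappa$, and $s=2^{-13}(k+1)^{-2}$.
Again $p\ge2^{17}(k+1)$ suffices, and $\cond(S)=O(\kappa^3p^2)$.
Now $\mu$, the degree bound, the edge strengths, and the error bound \eqref{eqn:op} are all independent of $p$ and $k$.
Thus linearly many rounds can be needed to tell edges of constant size from zeros.
\end{example}

\begin{example}[Well-conditioned data and constant error]\label{ex:dense}
In any of the three cases, take $s=1$ and $\eta=\eta_\kappa$, and let $r$ be the least power of two with $r\ge2^{12}(k+1)^2$.
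The theorem applies whenever $p\ge2^{53}(k+1)^7$.
Both $S$ and $\hO$ have bounded condition numbers, yet the error in operator norm is at least $2\eta_\kappa$ for a number of rounds of order $p^{1/7}$.
So no method in the class has a dimension-free rate of convergence in operator norm, even on such data.
\end{example}

Together, the two theorems determine the worst-case number of rounds up to a constant factor.

\begin{theorem}\label{thm:tight}
Fix $\kappa>1$ and one of cases \ref{itm:q}--\ref{itm:d}.
Let $k^\star(p)$ be the least $k$ such that, for all $p\times p$ matrices $S\succ0$ and all $\mu>0$, some symmetric $X\in\cM_k$ has $\|X-\hO\|_F\le\frac25\|\hO-\hO_D\|_F$. Then
$$
\lfloor2^{-17}p\rfloor\le k^\star(p)\le2p .
$$
The same bounds hold if the requirement on $X$ is replaced by $X=\hO$, or by $|E(X)\triangle E(\hO)|\le\frac12|E(\hO)|$.
They also hold if $S$ is restricted to $\cond(S)\le24\kappa^3$.
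\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bound. For $p\ge2^{17}$, Example \ref{ex:weak} with $k=\lfloor2^{-17}p\rfloor-1$ shows that each of the three requirements fails on all of $\cM_k$.
\end{proof}

\begin{remark}
The matrix $S$ of Theorem \ref{thm:lower} has many equal entries.
Ties are unavoidable for so large a class, since an entrywise map can turn a symmetric matrix with distinct entries into any other symmetric matrix.
For a method whose output is continuous in $S$, however, the failure is not confined to one point.
Strong convexity makes $\hO$ continuous in $S$, so for $r=2$ the relative error exceeds $2/5$ on a neighborhood of our instance.
It therefore does so with probability tending to one as the sample size grows, if the population covariance matrix is our instance.
\end{remark}

\begin{remark}
\citet{oh2015} suggest solving the subproblems inexactly, for instance by randomized decompositions.
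The proximal map, the projection, and their reflections are nonexpansive.
Hence errors in the subproblems of \eqref{eqn:DR}, whatever their source, move $\Omega^{(k+1/2)}$ by at most the sum of their Frobenius norms.
The lower bounds on its distance from $\hO$ decrease by no more than this sum.
\end{remark}

\begin{remark}\label{rem:floor}
Theorem \ref{thm:lower} also holds when $\Cb$ is replaced by $\{\Omega:\Omega\succeq(1-\eta)I\}$, the kind of constraint used by \citet*{xue2012} and \citet{zhang2014}.
It suffices to set $y_0=0$ in Step 4 of the proof.
\end{remark}

\paragraph{Illustration}
We describe the mechanism informally.
The variables are grouped into cells placed on a ladder with two rows.
Between two diagonally adjacent cells, an entry of $\hO$ is proportional to $\xi+\beta$, where $\xi$ and $\beta$ are signs attached to the pair of variables.
The pair is an edge when the signs agree.
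The sign $\beta$ can be read from $S$, but the sign $\xi$ has to be passed along the ladder from its first rung.

The constraint and the penalty take turns in passing it.
In a Fourier basis, each square of the ladder carries a $4\times4$ block of $\hO-(1-\eta)I$, which is a Gram matrix because of the lower bound on the eigenvalues.
If its vectors coincide along three sides of the square, they also coincide along the fourth.
The zeros produced by the penalty then copy the entry on the fourth side into the block of the next square.
One spectral round advances this process by at most one square, and the lasso subproblem does not advance it at all.
The work in the proof is to find multipliers showing that the loss does not damp the signal on the way.

\section{Conclusion}\label{sec:conclusion}
Within the class of Section \ref{sec:class}, the penalized estimate alone needs no spectral round, while adding a condition number bound raises the worst-case number to $\Theta(p)$.
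No retuning or acceleration of \eqref{eqn:DR} inside the class can remove this dependence on the dimension, even at a fixed and low accuracy.

These are worst-case statements about the estimate and its graph, and not about the objective value.
We have not optimized the constants, and they are too small to predict running times at practical dimensions.
The exponent $1/7$ in Example \ref{ex:dense} is not claimed to be sharp.
It also remains open whether methods that break the symmetry among the variables, such as coordinate or randomized methods, can solve \eqref{eqn:problem} in the worst case at the cost of a few spectral decompositions.

\appendix
\section*{Appendix 1}

\begin{proof}[Proof of Lemma~\ref{lemma:class}]
(a) By interpolation, a function of the eigenvalues of $X$ is a polynomial in $X$, so it lies in $\cA_k$.
Since $\Cb$ is orthogonally invariant, $\mathcal{P}(X)$ commutes with every orthogonal matrix that commutes with $X$.
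Apply this to $I-2vv^\top$, where $v$ is any unit eigenvector of $X$. It follows that $v$ is an eigenvector of $\mathcal{P}(X)$.
So $\mathcal{P}(X)$ is scalar on each eigenspace of $X$, and it is a function of $X$.

(b) Write the objective as $h_0+h_2$, where $h_2$ consists of the penalty and, in case \ref{itm:c}, the logarithmic term.
Then $h_0$ is a strongly convex quadratic whose gradient at $\Omega$ is a linear combination of $I$, $S$, $X$, $\Omega$, $S\Omega$, and $(S\Omega)^\top$.
The proximal map of a positive multiple of $h_2$ applies one scalar function on the diagonal and another off it, so it is an entrywise map of its argument and $I$.
Thus the proximal gradient iteration started from $I$ stays in $\cM_k$.
For a small step size it is a contraction, and its limit, which lies in $\cM_k$, is the minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first build a matrix $\Omega$ and its multipliers, and then solve the optimality condition for $S$. Set
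$$
m=4(k+1),\quad N=2^{10}r^3,\quad t=16r,\quad b=\frac{5r}{2},\quad y=\frac{r}{20},\quad \sigma=s\eta,\quad q=p-2mN,
$$
and $g_i=\sigma(1+5(m-i))$ for $1\le i\le m$. Then $\mu/2=b/N$, and \eqref{eqn:parameters} gives
\begin{align}\label{eqn:small}
50m^2\sigma\le y,\qquad \sigma\le g_i\le5m\sigma\le y,\qquad q\ge mr .
\end{align}

\medskip\noindent\emph{Step 1: the index set.}
Introduce names for binary digits: single bits $a_0,\dotsc,a_m$, two groups $e^+$ and $e^-$ of $\log_2r$ bits each, and a group $f$ of $2\log_2t$ bits.
A \emph{cell} $F$ has a set $V_F$ of bits, and its elements are the assignments $x\in\mathbb{F}_2^{V_F}$.
For each \emph{position} $1\le i\le m$ and each \emph{row} $\epsilon\in\{+,-\}$ there is a ladder cell $(i,\epsilon)$ with
$$
V_{(i,\epsilon)}=\{a_{i-1},a_i\}\cup e^\epsilon\cup f .
$$
It has $4rt^2=N$ elements. There are also $q$ \emph{padding} cells, with $V_F=\emptyset$ and one element each.
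The disjoint union of the cells indexes the $p$ variables.
We call $\{(i,+),(i,-)\}$ \emph{rung} $i$. For $i<m$, we call $\{(i,\epsilon),(i+1,\epsilon)\}$ a \emph{rail} and $\{(i,\epsilon),(i+1,-\epsilon)\}$ a \emph{cross}, both of index $i$.
A cell belongs to at most one rung, two rails, and two crosses.

For $x\in F$ and $x'\in G$, let $z$ be the sum modulo $2$ of their restrictions to $V_F\cap V_G$.
Call a matrix $M$ \emph{invariant} if
$$
M_{xx'}=(|F||G|)^{-1/2}K_{FG}(z)\qquad(x\in F,\ x'\in G)
$$
for some functions $K_{FG}$, its \emph{kernels}.
With $\chi_T(z)=(-1)^{\sum_{v\in T}z_v}$, expand
$$
K_{FG}=\sum_{T\subseteq V_F\cap V_G}M_T(F,G)\,\chi_T .
$$
The vectors $|F|^{-1/2}\chi_T$, supported on $F$ and with $T\subseteq V_F$, form an orthonormal basis of $\mathbb{R}^p$.
Because $\chi_T(z)=\chi_T(x)\chi_T(x')$, the invariant matrices are exactly those of the form $\bigoplus_TM_T$ in this basis.
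The block $M_T$ is indexed by the cells $F$ with $T\subseteq V_F$.
In particular, invariant matrices form an algebra and multiply blockwise.

We need sign patterns with small Fourier coefficients, and use bent functions \citep{rothaus1976}.
Let $\ell=\log_2t$, and write the $f$-part of $z$ as $(w,w')\in\mathbb{F}_2^\ell\times\mathbb{F}_2^\ell$.
If $A$ is invertible over $\mathbb{F}_2$, all Fourier coefficients of $(-1)^{w^\top Aw'}$ equal $\pm1/t$, since averaging over $w$ leaves exactly one value of $w'$.
Let $A$ be the companion matrix of an irreducible polynomial of degree $\ell\ge5$, so that $A$ and $I+A$ are invertible. Put
$$
\beta=(-1)^{w^\top w'},\qquad \beta'=(-1)^{w^\top Aw'} .
$$
Then $\beta$, $\beta'$, and $\beta\beta'$ have all their coefficients, for $T\subseteq f$, equal to $\pm1/t$.

\medskip\noindent\emph{Step 2: the blocks that carry the signal.}
For $1\le i<m$, the bit $a_i$ belongs to the four cells at positions $i$ and $i+1$. Give the six pairs of these cells the following weights:
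$$
y\ \text{ on rails},\qquad-\sigma\ \text{ on crosses},\qquad g_i-\sigma\ \text{ on rung }i,\qquad-g_{i+1}-\sigma\ \text{ on rung }i+1 .
$$
Let $Y_i$ be the weighted Laplacian: its off-diagonal entries are minus the weights, and $Y_i\mathbf{1}=0$.

We claim that $Y_i\succeq0$. It commutes with the exchange of the two rows, so it suffices to test vectors that are even or odd under this exchange.
Let $\alpha$ and $\alpha'$ be the values of such a vector at $(i,+)$ and $(i+1,+)$.
On an even vector the quadratic form is $2(y-\sigma)(\alpha-\alpha')^2\ge0$. On an odd vector it is
\begin{align*}
&2y(\alpha-\alpha')^2-2\sigma(\alpha+\alpha')^2+4(g_i-\sigma)\alpha^2-4(g_{i+1}+\sigma)\alpha'^2\\
&\qquad\ge2\big[y(\alpha-\alpha')^2+P\alpha^2-Q\alpha'^2\big],
\end{align*}
where $P=2(g_i-2\sigma)$ and $Q=2(g_{i+1}+2\sigma)$. Here $P-Q=2\sigma$ and $0<Q<P\le10m\sigma$.
The form in brackets has leading coefficient $y+P>0$, and by \eqref{eqn:small} its determinant is
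$$
y(P-Q)-PQ\ge2\sigma y-100m^2\sigma^2\ge0 .
$$
This proves the claim. Also $\Tr(Y_i)=4y+2\sigma\le5y$, and the diagonal entries of $Y_i$ lie in $[0,2y]$.

The bit $a_m$ belongs to two cells; let $Y_m$ be the $2\times2$ zero matrix. For $1\le i\le m$ define
\begin{align}\label{eqn:WH}
W_i=(1-\eta)I+\eta\mathbf{1}\mathbf{1}^\top,\qquad H_i=I-sW_i+Y_i .
\end{align}
The off-diagonal entries of $H_i$ are $-(\sigma+y)$ on rails, $0$ on crosses, $-g_i$ on rung $i$, and $g_{i+1}$ on rung $i+1$.
For $i=m$ only rung $m$ occurs, and the entry is $-\sigma=-g_m$.
The diagonal entries of $H_i$ lie in $[0,1+2y]\subseteq[0,b/4]$.

\medskip\noindent\emph{Step 3: the solution and the subgradient.}
Write $\xi_i=\chi_{\{a_i\}}$. Put $\zeta_i=\xi_{i-1}\xi_i$ for $i\ge2$, and $\zeta_1=\xi_0\beta'$.
On a rail in row $\epsilon$, let $\delta=r^{-1}\sum_{T\subseteq e^\epsilon}\chi_T$, the indicator that $z$ vanishes on $e^\epsilon$.
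Define symmetric invariant matrices $\Omega$ and $\Gamma$ by the following kernels.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l}
\text{pair of cells}&\text{kernel of }\Omega&\text{kernel of }\Gamma\\ \hline
F=G=(i,\epsilon)&N\cdot1\{z=0\}&\sum_{j\in\{i-1,i\},\,j\ge1}H_j(F,F)(\xi_j-\beta)\\
\text{rung }i&\eta(1+\zeta_i)(\xi_i+\beta)&\frac b2(1+\zeta_i)\beta-g_i(1-\zeta_i)\xi_i\\
\text{rail of index }i&\eta r\delta\,(\xi_i+\beta)&b\delta\beta-\frac{r}{r-1}(\sigma+y)(1-\delta)\xi_i\\
\text{cross of index }i&\eta(\xi_i+\beta)&b\beta
\end{array}
$$
On the padding cells, $\Omega$ has diagonal entries $v=\kappa(1-\eta)$. All remaining entries of $\Omega$ and $\Gamma$ are zero.
Within a ladder cell $\Omega$ is the identity matrix.

The matrix $\Gamma$ has zero diagonal, because $\xi_j=\beta=1$ at $z=0$.
Its kernels are bounded by $b$ in absolute value.
Within a cell this follows from $H_j(F,F)\le b/4$. On rungs and rails it follows from $2g_i\le b$ and $2(\sigma+y)\le b$, since only one of the two terms is nonzero at any $z$.
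Wherever an off-diagonal entry of $\Omega$ is nonzero, its sign is $\beta$ and the kernel of $\Gamma$ equals $b\beta$.
As $b/N=\mu/2$, this shows that $\Gamma$ is a subgradient of the penalty $\frac\mu2\sum_{i\ne j}|\Omega_{ij}|$ at $\Omega$.

Next we read off the blocks on the ladder. There are four kinds.
\begin{enumerate}
\item[(i)] $T=\{a_i\}$ with $i\ge1$. Here $\Omega_T=W_i$ and $\Gamma_T=H_i$. For the entry on rung $i+1$, use $\zeta_{i+1}\xi_{i+1}=\xi_i$.
\item[(ii)] $T=\{a_i\}\cup T'$ with $i\ge1$ and $\emptyset\ne T'\subseteq f$. Here $\Omega_T=I$ and $\Gamma_T=0$.
\item[(iii)] $T=\{a_i\}\cup T'$ with $1\le i<m$ and $\emptyset\ne T'\subseteq e^\epsilon$. The block consists of the two cells of one rail. The matrices $\Omega_T-I$ and $\Gamma_T$ have zero diagonal, and their off-diagonal entries are $\eta$ and $(\sigma+y)/(r-1)\le1/5$.
\item[(iv)] Any other $T$. Only terms with a factor $\beta$, $\beta'$, or $\beta\beta'$ contribute to $\Omega_T-I$ and $\Gamma_T$. On a rung these terms involve different sets of $a$-bits, so at most one contributes. Thus $\Omega_T-I$ has zero diagonal and entries at most $\eta/t$ in absolute value. The entries of $\Gamma_T$ are at most $b/t$ in absolute value on crosses, and at most $b/(2t)$ on the diagonal, rungs, and rails. The absolute row sums are therefore at most $5\eta/t\le\eta$ and $4b/t=5/8$, respectively.
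\end{enumerate}
Consequently, on the ladder,
\begin{align}\label{eqn:static}
\|\Omega_T-I\|_2\le\eta\quad\text{and}\quad\|\Gamma_T\|_2\le5/8\qquad\text{for all $T$ not of kind (i).}
\end{align}
The eigenvalues of $W_i$ lie in $[1-\eta,1+3\eta]$, and $1+3\eta\le v$ because $\eta\le(\kappa-1)/(\kappa+3)$.
So $(1-\eta)I\preceq\Omega\preceq\kappa(1-\eta)I$, and $\Omega\in\Ck$.

\medskip\noindent\emph{Step 4: the data.}
Let $Y\succeq0$ be the invariant matrix with blocks $Y_{\{a_i\}}=Y_i$ for $i\ge1$, and all other blocks zero.
Let $\Pi$ be the coordinate projection onto the padding cells, and put
$$
\Lambda=y_0\Pi-Y,\qquad y_0=\frac{\Tr(Y)}{\kappa q}\le\frac{5my}{\kappa mr}=\frac1{4\kappa}.
$$
If $uI\preceq Z\preceq\kappa uI$, then $\Tr(\Lambda Z)\le y_0q\kappa u-u\Tr(Y)=0$.
Since $Y_i\mathbf{1}=0$, we also have $\Tr(\Lambda\Omega)=y_0qv-(1-\eta)\Tr(Y)=0$.
Hence $\Lambda$ lies in the normal cone of $\Cb$ at $\Omega$.
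It follows that $\Omega=\hO$ provided that $S\succ0$ and $\nabla h_1(\Omega)+\Gamma+\Lambda=0$.
We define $S$ by this equation, which reads
\begin{align}\label{eqn:S}
\begin{array}{ll}
S=\Omega+\Gamma+\Lambda&\text{in case \ref{itm:q}},\\[2pt]
\frac12(S\Omega+\Omega S)=\Omega_D^{-1}-\Gamma-\Lambda&\text{in case \ref{itm:c}},\\[2pt]
\frac12(S\Omega+\Omega S)=I-\Gamma-\Lambda&\text{in case \ref{itm:d}}.
\end{array}
\end{align}
The equation $\frac12(S\Omega+\Omega S)=R$ has the unique solution $S=2\int_0^\infty e^{-\tau\Omega}Re^{-\tau\Omega}\,d\tau$.
This solution is monotone in $R$ and equals $\Omega^{-1}$ for $R=I$.
In all three cases $S$ is symmetric and invariant, and \eqref{eqn:S} can be solved separately on the padding and on each ladder block.
Note that $\Omega_D=I$ on the ladder.

By \eqref{eqn:WH}, on a block of kind (i) we have $\Gamma_T+\Lambda_T=I-sW_i$. Recalling that $s=1$ in case \ref{itm:q}, we obtain in every case
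\begin{align}\label{eqn:scalar}
S_T=sI\ \text{ for $T$ of kind (i)},\qquad S_T=I\ \text{ for $T$ of kind (ii)}.
\end{align}
On the other ladder blocks $\Lambda_T=0$.
By \eqref{eqn:static} and $\eta\le1/4$, their eigenvalues lie in $[1/8,15/8]$ in case \ref{itm:q}, and in $[3/10,13/6]$ in cases \ref{itm:c} and \ref{itm:d}.
On the padding, $S$ is the scalar $v+y_0$, $(v^{-1}-y_0)/v$, or $(1-y_0)/v$, respectively. Since $1\le v\le\kappa$, each of these lies in $[3/(4\kappa^2),2\kappa]$.
Thus all eigenvalues of $S$ lie in $[s/(8\kappa^2),3\kappa]$.
This proves that $S\succ0$, that $\cond(S)\le24\kappa^3/s$, and that $\hO=\Omega$.

\medskip\noindent\emph{Step 5: one round advances by one position.}
For $j\ge1$, let $\cE_j$ be the space of invariant matrices $M$ with the following property.
Whenever $F$ and $G$ are ladder cells in opposite rows, at least one of them at a position greater than $j$, the kernel $K_{FG}(z)$ is unchanged when all $a$-bits of $z$ are flipped together.
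Cells in opposite rows share the group $f$, at most two $a$-bits, and nothing else.
So the property is equivalent to requiring, for the same pairs $F,G$, that
\begin{align}\label{eqn:odd}
M_T(F,G)=0\qquad\text{whenever }T=\{a_i\}\cup T'\subseteq V_F\cap V_G,\quad T'\subseteq f .
\end{align}

The first description shows that $\cE_j$ contains $I$ and is closed under transposition and entrywise maps.
The second shows that it is closed under multiplication by $S$.
Indeed $(SM)_T=S_TM_T$, and for $T$ as in \eqref{eqn:odd} with $i\ge1$, the block $S_T$ is scalar by \eqref{eqn:scalar}.
For $i=0$ there is no condition, because $a_0$ occurs only at position $1$.

Now consider a product of any number of matrices in $\cE_j$, and a set $T=\{a_i\}\cup T'$ with $T'\subseteq f$.
The cells containing $T$ have positions in $\{i,i+1\}$.
If $i>j$, the $T$-block of each factor has no nonzero entry between the two rows, and the same is true of the product.
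If $i\le j$, membership in $\cE_{j+1}$ imposes no condition on the $T$-block.
So the algebra generated by $\cE_j$ is contained in $\cE_{j+1}$. By induction,
$$
\cM_k\subseteq\cE_{k+1}.
$$

\medskip\noindent\emph{Step 6: the error.}
By the table in Step 3, a variable has $N/4$ neighbors in $E(\hO)$ through its rung, $N/(2r)$ through each rail, and $N/2$ through each cross.
Hence the degree is at most $7N/4\le2^{11}r^3$, and $|E(\hO)|\le7mN^2/4$.
Every edge has weight at least $2\eta/N=\eta/(2^9r^3)$ in absolute value.

Let $X\in\cE_{k+1}$ be symmetric. Call a rung or cross \emph{remote} if it contains a cell at a position greater than $k+1$.
There are $m-k-1=3m/4$ remote rungs and $3m/2$ remote crosses.
For a remote pair $\{F,G\}$, flipping the $a$-bits of $x'$ is an involution of the pairs $(x,x')\in F\times G$.
It preserves $X_{xx'}$ and $\beta$, and it changes the sign of $\xi_i$.
So it matches each edge of $\hO$ in $F\times G$ with a distinct non-edge at which $X$ has the same value.
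Exactly one pair of each matched couple lies in $E(X)\triangle E(\hO)$. Therefore
$$
|E(X)\triangle E(\hO)|\ge\frac{3m}4\cdot\frac{N^2}4+\frac{3m}2\cdot\frac{N^2}2=\frac{15}{16}mN^2\ge\frac{15}{28}|E(\hO)|,
$$
which gives \eqref{eqn:graph}.

On a remote pair, the blocks of kind (i) have the entry $0$ in $X$, by \eqref{eqn:odd}, and the entry $\eta$ in $\hO$.
A remote rung occurs in two such blocks and a cross in one. Counting both symmetric entries, we get
$$
\|X-\hO\|_F^2\ge\frac{3m}4\cdot4\eta^2+\frac{3m}2\cdot2\eta^2=6m\eta^2 .
$$
The squared Frobenius norm of an $F\times G$ submatrix is the mean square of its kernel.
For $\hO$ this is $4\eta^2$ on a rung, $2r\eta^2$ on a rail, and $2\eta^2$ on a cross.
So $\|\hO-\hO_D\|_F^2\le2(4m+4rm+4m)\eta^2=8(r+2)m\eta^2$, and \eqref{eqn:frob} follows.

Finally, take $T=\{a_{m-1}\}$ and note that $m-1>k+1$.
The $2\times2$ submatrix of $(\hO-X)_T$ between the two rows is $\eta\mathbf{1}\mathbf{1}^\top$, whose operator norm is $2\eta$. This proves \eqref{eqn:op}.
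\end{proof}

\end{document}
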